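# Combinatorial contracts with a cardinality constraint and subcontracting: tight bounds for hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal who may sign only $k$ contracts can still employ more than $k$ agents if her contractors subcontract. We study this possibility for $n$ agents with binary actions, linear contracts and XOS rewards. Every member of the hierarchy has at most $k$ subordinates and the principal sets all rates. Each intermediary has limited liability and may secretly leave subcontracts unsigned and keep the money. We settle two questions up to constant factors, for all $n\ge k\ge2$. First, the best hierarchy retains in the worst case a $\Theta(N/n)$ fraction of the unconstrained optimal utility, where $N=\min_{d\ge1}n^{1/d}k^{(d-1)/2}$. Without subcontracting the fraction is $O(k/n)$. Second, the best approximation ratio for the optimal hierarchy with polynomially many value and demand queries is $\Theta(1/\rho)$, where $\rho^\rho=1+\lceil\log_kn\rceil$. For fixed $k$, we have $N=\Theta(e^{\sqrt{2\ln n\ln k}})$ and $\rho=\Theta(\log\log n/\log\log\log n)$. For additive rewards, the first result persists up to a polylogarithmic factor when intermediaries choose the rates themselves.

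**Keywords** Contract design · Subcontracting · Span of control · Approximation algorithms

## 1 Introduction

Contract theory asks how payments that depend on outcomes can motivate effort that cannot be observed. In a team the difficulty is free riding. Each member bears the whole cost of his effort and receives only a share of what it produces (Holmström 1982).

Combinatorial contracts give this problem an algorithmic form. In the model of Dütting et al. (2023), a set function describes the expected reward of every team. The principal selects a team and pays each member a fraction of the reward. For XOS rewards, her optimal utility can be approximated within a constant factor using value and demand queries.

Gong et al. (2025) added the requirement that the principal contract with at most $k$ agents, and obtained a $0.0197$-approximation. One of their motivating examples is a software company that deals with just two outsourcing firms to keep the project manageable. In that example the constraint limits the number of direct relationships rather than the number of people at work. Each firm may have subcontractors, and so may they. This raises two questions that a model with one level cannot express. How much of the loss caused by the cardinality constraint does subcontracting recover? And can a good hierarchy be computed?

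This paper answers both questions for XOS rewards. We impose the cardinality constraint at every node of a tree. The principal designs the tree and its rates, but she cannot observe whether an intermediary actually engages his subordinates. For $n\ge k\ge2$, define
$$N=\min_{d\in\{1,2,\dots\}}n^{1/d}k^{(d-1)/2},\qquad h=1+\lceil\log_kn\rceil,\qquad \rho^\rho=h\quad(\rho>1).$$

1. **What subcontracting recovers.** Some hierarchy always earns an $\Omega(N/n)$ fraction of the unconstrained optimum (Theorem 2). This is tight already for identical agents with an additive reward (Theorem 4).
2. **What can be computed.** A polynomial-time algorithm with value and demand queries finds an $\Omega(1/\rho)$-approximation of the optimal hierarchy. Value queries suffice for submodular rewards (Theorem 2). For XOS rewards this ratio is optimal, even with cardinality-constrained demand queries (Theorem 3).
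3. **Intermediaries who set their own rates.** The impossibility in item 1 holds in every mixed Nash equilibrium when intermediaries choose rates from arbitrary finite menus (Theorem 4). For additive rewards, we compute a hierarchy that loses only a factor $O(h^7)$ in every sequential equilibrium, provided the menus contain the rates we specify (Theorem 5).

**Table 1** Guarantees for XOS rewards. Each approximation ratio is measured against the optimum of its own row

| Contracts | Worst-case fraction of the unconstrained optimum | Approximation ratio |
|---|---|---|
| At most $k$ agents | $O(k/n)$ | constant (Gong et al. 2025) |
| Hierarchies, $k\ge n^{1/3}$ | $\Theta(\sqrt{k/n})$ | $\Theta(1)$ |
| Hierarchies, fixed $k$ | $\Theta(e^{\sqrt{2\ln n\ln k}}/n)$ | $\Theta\left(\frac{\log\log\log n}{\log\log n}\right)$ |
| Hierarchies, any $k\ge2$ | $\Theta(N/n)$ | $\Theta(1/\rho)$ |

The first result is a limit on the size of an organization. If each layer multiplied the required payment by a constant, a binary hierarchy could employ $n^{\Omega(1)}$ of the identical agents. We show that the multiplier is at least the inverse of the fraction of output that the subordinate's branch produces. It therefore grows with depth, and only $n^{o(1)}$ agents can be employed. This happens even though intermediaries have no costs and no private information about the technology.

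The hidden constants in our theorems are absolute. They are large, and we do not improve the known constants for contracts with one level.

### 1.1 Related work

**Classic Hierarchies.** Whether loss of control limits the size of a firm is a classical question, studied by Williamson (1967), Calvo and Wellisz (1978) and Qian (1994). McAfee and McMillan (1995) showed that information rents accumulate along a chain of command. Macho-Stadler and Pérez-Castrillo (1998), Sanchez and Hortala-Vallve (2005) and Hubert (2020) studied delegated contracting under moral hazard. Mookherjee (2006) surveys incentives in hierarchies. In computer science, Kleinberg and Raghavan (2005) studied rewards that are skimmed as they pass down a random tree. The idea that rents compound across layers belongs to this literature. To our knowledge, the joint choice of team, tree and rates for a combinatorial reward has not been studied.

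**Combinatorial Contracts.** The multi-agent model goes back to Babaioff et al. (2012) and Dütting et al. (2023). Ezra et al. (2024) showed that value queries alone give no constant approximation for XOS rewards. Budgets and other objectives were treated by Feldman et al. (2025) and Aharoni et al. (2025). For submodular rewards, the approximation factors were improved by Feldman et al. (2026) and by Dütting et al. (2026), who reach $2.311$ with value queries. In all these works the principal contracts with every agent directly.

Our algorithm follows the outline of Dütting et al. (2023) and Gong et al. (2025): separate the best single agent, guess a target reward, ask a demand query and prune the answer. Their square-root prices are the first member of the family of prices used here. Dütting et al. (2026) also guide pruning by a potential function. Our query lower bound hides a good team among many similar agents, as in Badanidiyuru et al. (2012) and Dütting et al. (2023). Lemma 4 adapts to trees the weighted AM–GM proof of Carleman's inequality (see Hardy et al. 1952).

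### 1.2 Organization

Section 2 introduces the model, and Section 3 describes which hierarchies can be incentivized. Section 4 builds a hierarchy from a known target reward, and Section 5 shows how to guess the target. Section 6 proves the query lower bound. Section 7 proves the limit on size and treats freely chosen rates. Section 8 concludes.

## 2 Preliminaries

**The principal-agent setting with hidden actions.** Each agent $i\in A=\{1,\dots,n\}$ either exerts effort at cost $c(i)\ge0$ or does nothing. If the set $S$ exerts effort, the expected reward is $f(S)$, where $f$ is monotone and $f(\emptyset)=0$. We write $\Delta_f(i|S)=f(S\cup\{i\})-f(S)$. For a vector $p$ we write $p(S)=\sum_{i\in S}p_i$.

By contracting directly with all members of $S$, the principal obtains
$$g(S)=\Big(1-\sum_{i\in S}\frac{c(i)}{\Delta_f(i|S\setminus\{i\})}\Big)f(S).$$
Here $0/0=0$, and $g(S)=-\infty$ if a member with positive cost has zero marginal contribution. Let
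$$g^*=\max_{S\subseteq A}g(S),\qquad g_1=\max\Big\{0,\max_{i\in A}\big(f(\{i\})-c(i)\big)\Big\},\qquad A_0=\{i:f(\{i\})\le2g_1\}.$$
Thus $g_1$ is the best utility from at most one agent.

**Hierarchies.** A *$k$-hierarchy* is a finite rooted tree in which each node has at most $k$ children, together with a rate $\alpha_u\ge0$ for each node $u$. The root $r$ is the principal, and $\alpha_r=1$. The leaves are distinct agents and form the *team* $S$. The other nodes are *managers*, who have no cost and produce nothing.

An engaged node $u$ receives from its parent the fraction $\alpha_u$ of the realized reward. Limited liability requires that every internal node $v$ retain a nonnegative share
$$\eta_v=\alpha_v-\sum_{u\text{ child of }v}\alpha_u.$$
We write $S_u$ for the set of leaves in the subtree of $u$. For a leaf $i$, let $P(i)$ be the set of non-root nodes on the path from $r$ to $i$, including $i$. Let $\mathrm{top}(i)$ be the child of $r$ on that path.

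**Utilities and equilibrium.** The principal engages all her children. An engaged manager secretly chooses which of his children to engage. An engaged agent secretly chooses whether to exert effort. Nodes that are not engaged do nothing. The hierarchy is *incentivized* if full engagement and effort form a Nash equilibrium, that is, if the following conditions hold:

1. *effort*: $\alpha_if(S)-c(i)\ge\alpha_if(S\setminus\{i\})$ for every $i\in S$.
2. *engagement*: $\eta_vf(S)\ge(\eta_v+\alpha(R))\,f\big(S\setminus\bigcup_{u\in R}S_u\big)$ for every manager $v$ and every set $R$ of his children.

The principal's utility is $\eta_rf(S)$, and it is $0$ for the empty team. Let $\mathrm{OPT}_k$ be its supremum over incentivized $k$-hierarchies. Trees of depth one give the problem of Gong et al. (2025). Since $\sum_{i\in S}\alpha_i\le1-\eta_r$, an incentivized hierarchy with team $S$ has utility at most $g(S)$. Hence
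$$\max_{|S|\le k}g(S)\le\mathrm{OPT}_k\le g^*.$$

**Reward Function Classes.** Throughout, $f$ is *XOS*, that is, a maximum of nonnegative additive functions. Such a function is subadditive. The class contains the monotone *submodular* functions, for which $\Delta_f(i|S)$ is nonincreasing in $S$.

Every set $S$ has a *supporting clause*, which is a nonnegative additive function $a\le f$ with $a(S)=f(S)$. If $f(S)>0$, we call the numbers $s_i=a_i/f(S)$, $i\in S$, *masses* of $S$. They sum to one and satisfy
$$f(S)-f(S\setminus R)\le s(R)f(S)\le f(R)\qquad(R\subseteq S).\tag{1}$$

**Value and Demand Queries.** A *value query* returns $f(S)$. A *demand query* at prices $\pi\in\mathbb R^n_{\ge0}$ returns some maximizer of $f(S)-\pi(S)$. The oracle of Gong et al. (2025) maximizes only over sets of bounded size. Our algorithm uses ordinary demand queries, while our lower bound allows a size bound of the algorithm's choice in every query. Running time counts queries and arithmetic operations, including roots.

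## 3 Bounding the principal's utility

We start with facts about direct contracts. They are variants of lemmas in Dütting et al. (2023) and Gong et al. (2025).

**Lemma 1** *Let $g(S)>0$, and let $s$ be masses of $S$. Then*
$$\sum_{i\in S}\sqrt{c(i)}\le\sqrt{f(S)}\qquad\text{and}\qquad s(S\setminus A_0)\le g_1/g(S).$$
*If also $g(S)\ge2g_1$, then $f(S)\le4ng_1$. In particular, $g_1=0$ implies $g^*=0$.*

*Proof* Put $\Delta_i=\Delta_f(i|S\setminus\{i\})$. We have $\sum_ic(i)/\Delta_i<1$, and $\sum_i\Delta_i\le f(S)$ by (1). The Cauchy–Schwarz inequality gives the first claim.

Since $\Delta_i\le f(\{i\})$, at most one member of $S$ has $c(i)>f(\{i\})/2$. All other members lie in $A_0$. The exceptional member satisfies
$$s_i\,g(S)\le\Big(1-\frac{c(i)}{f(\{i\})}\Big)s_if(S)\le f(\{i\})-c(i)\le g_1.$$
Finally, if $g(S)\ge2g_1$, then $f(S)/2\le f(S\cap A_0)\le2ng_1$. □

Given a tree and masses $s$ on its leaves, define
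$$s_u=s(S_u),\qquad x_i=s_i\prod_{u\in P(i)}s_u.$$
The next two lemmas show that such path products govern the costs that a hierarchy can support.

**Lemma 2** *Consider an incentivized hierarchy with $f(S)>0$, and let $s$ be masses of $S$. For every $\beta>0$, all agents outside a set of mass at most $1/\beta$ satisfy $c(i)\le\beta x_if(S)$.*

*Proof* Let $u$ be a child of a manager $v$. The engagement condition for $R=\{u\}$ and (1) give
$$\alpha_uf(S)\le(\eta_v+\alpha_u)\big(f(S)-f(S\setminus S_u)\big)\le\alpha_vs_uf(S).$$
Thus $\alpha_u\le s_u\alpha_v$. The effort condition gives $c(i)\le\alpha_is_if(S)$. Multiplying along the path yields $c(i)\le\beta x_if(S)$ whenever $\alpha_{\mathrm{top}(i)}\le\beta s_{\mathrm{top}(i)}$. The rates of the root's children sum to at most one, so the remaining agents have mass at most $1/\beta$. □

**Lemma 3** *Consider a tree with at most $k$ children per node and leaf set $S$, where $f(S)>0$. Suppose that $p\in\mathbb R^S_{\ge0}$ satisfies*
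$$f(S)-f(S\setminus R)\ge p(R)f(S)\qquad(R\subseteq S),\tag{2}$$
$$c(i)\le f(S)\,p_i\prod_{u\in P(i)}\frac{p(S_u)}2\qquad(i\in S).\tag{3}$$
*Give each child $u$ of each node $v$ the rate $\alpha_u=\alpha_vp(S_u)/2$. The resulting hierarchy is incentivized and has utility at least $f(S)/2$.*

*Proof* Taking $R=S$ in (2) gives $p(S)\le1$. Hence $\eta_v\ge\alpha_v/2$ at every internal node, including the root. By (2) and (3), we have $\alpha_i\Delta_f(i|S\setminus\{i\})\ge\alpha_ip_if(S)\ge c(i)$.

Suppose that a manager $v$ omits children whose leaves have total $p$-weight $y$. His share rises by $\alpha_vy/2\le\eta_vy$. By (2), his utility is then at most $\eta_v(1+y)(1-y)f(S)\le\eta_vf(S)$. □

In a complete $k$-ary tree of depth $d$ with equal masses, $x_i=s_i^{d+1}k^{d(d-1)/2}$. Solving for $s_i$ suggests the functions
$$W_d(x)=\big(x\,k^{-d(d-1)/2}\big)^{1/(d+1)},\qquad d=1,2,\dots$$
The following lemma controls them on arbitrary trees, however deep or unbalanced.

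**Lemma 4** *Consider a tree with at most $k$ children per node and nonnegative leaf masses that sum to one. For every $\varepsilon\in(0,1/2]$ there are a set $K$ of leaves with $s(K)>1-\varepsilon$, and integers $\tau_i\ge1$ and reals $Y_i\ge0$ for $i\in K$, with the following properties.*

*(a) For all $d\ge1$ and $i\in K$,*
$$W_d(x_i)\le\frac9{d+1}\,e^{-\varepsilon\tau_i/(d+1)}\,Y_i.$$

*(b) For every nonnegative nonincreasing function $\varphi$,*
$$\sum_{i\in K}\varphi(\tau_i)Y_i\le\sum_{i\in K}s_i\sum_{\tau=1}^{\tau_i}\varphi(\tau).$$

*(c) For all $d\ge1$, we have $\sum_{i\in K}W_d(x_i)\le9/\varepsilon$.*

*Proof* The nodes of mass greater than $1-\varepsilon$ form a path from the root. Let $v_0$ be its lowest node, and put $K=S_{v_0}$. For $i\in K$, let $i=u_0,u_1,\dots,u_t=v_0$ be the path up to $v_0$. Set
$$\tau_i=t+1,\qquad Y_i=\sum_{j=0}^ts_{u_j}k^{-j}.$$

(a) Put $\sigma_j=s_{u_j}$ for $j<t$, and $\sigma_j=1$ for $j\ge t$. The nodes $u_0,\dots,u_{t-1}$ lie in $P(i)$ and have mass at most $e^{-\varepsilon}$. Hence
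$$x_i\le s_i\,\sigma_0\cdots\sigma_{d-1}\,e^{-\varepsilon(t-d)},$$
and this also holds when $t<d$. Apply the AM–GM inequality to the $d+1$ numbers $s_i$ and $\sigma_jk^{-j}$, $0\le j<d$. We obtain
$$W_d(x_i)\le\frac{e^\varepsilon e^{-\varepsilon\tau_i/(d+1)}}{d+1}\Big(s_i+\sum_{j\ge0}\sigma_jk^{-j}\Big).$$
The bracket is at most $5Y_i$, because $s_i\le Y_i$ and $\sum_{j\ge t}k^{-j}\le4s_{v_0}k^{-t}$. Finally, $5\sqrt e<9$.

(b) For $u$ in the subtree of $v_0$, let $\tau(u)=1+\mathrm{dist}(v_0,u)$. Kraft's inequality gives $\sum_{i\in S_u}k^{-\mathrm{dist}(u,i)}\le1$. Since $\varphi$ is nonincreasing,
$$\sum_{i\in K}\varphi(\tau_i)Y_i\le\sum_u\varphi(\tau(u))\,s_u\sum_{i\in S_u}k^{-\mathrm{dist}(u,i)}\le\sum_u\varphi(\tau(u))\,s_u.$$
Expanding $s_u=\sum_{i\in S_u}s_i$ gives the claim.

(c) Combine (a) and (b) with $\varphi(\tau)=e^{-\varepsilon\tau/(d+1)}$, whose sum over $\tau\ge1$ is at most $(d+1)/\varepsilon$. □

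## 4 Knowing a target reward helps

For a target $\nu>0$, give agent $i$ the weight
$$w_\nu(i)=\max\Big\{\frac1n,\ \max_{1\le d\le h-1}W_d\big(c(i)/\nu\big)\Big\}.$$
Put $\ell_d=2\lfloor\log_2d\rfloor+1$, and note that $\ell_d\le2d$. We use the absolute constants
$$C_0=96\,\sup_{d\ge1}\big(8d^6(192d^3)^{\ell_d}\big)^{1/(d+1)}<\infty,\qquad\lambda=12C_0.$$
A target $\nu\ge2g_1$ is *certified* if some $G\subseteq A_0$ satisfies
$$f(G)-\lambda\nu\,w_\nu(G)\ge\nu.\tag{4}$$
This section turns a certified target into a hierarchy of utility at least $\nu/4$.

We round weights to the *grid* of numbers $z=2^{-t}k^{1-d}$, where $d\ge1$ and $0\le t<\log_2k$ are integers. We call $d$ the *tier* of $z$, so that $k^{-d}<z\le k^{1-d}$. Consecutive grid values differ by a factor of at most two.

Suppose that every agent $i$ in a set $U$ has a grid value $z_i$, and that $z(U)\le1/3$. Let $n_z$ be the number of agents with value $z$. For $z$ in tier $d$, put
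$$y_z=\frac{n_z}{k^{d-1}},\qquad m_d=\sum_{z\text{ in tier }d}z\,n_z.$$
Classes with small $y_z$, and tiers with small $m_d$, cannot fill their subtrees. To compensate, we require larger marginal contributions from their members. The following concave potential pays for this:
$$\Psi(U)=\sum_{d\ge1}\Big(m_d+\frac{m_d^{1/(4d)}}{d^2}+\frac1{d^2}\sum_{z\text{ in tier }d}z\,k^{d-1}y_z^{1/4}\Big).$$
Since $y^{1/4}\le1+y$, the innermost sum is at most $2+m_d$. Therefore
$$0\le\Psi(U)\le\frac13+\frac{\pi^2}6\cdot\frac{10}3<6.\tag{5}$$
For $i\in U$ with value $z$ in tier $d$, the derivative of $\Psi$ with respect to $n_z$ is
$$q_U(i)=z\Big(1+\frac{m_d^{1/(4d)-1}}{4d^3}+\frac{y_z^{-3/4}}{4d^2}\Big).\tag{6}$$
Concavity in the counts $(n_z)$ gives
$$\Psi(U)-\Psi(U\setminus R)\ge q_U(R)\qquad(R\subseteq U).\tag{7}$$

**Lemma 5** *Let $U\ne\emptyset$ be as above, with all tiers at most $h$, and put $p=q_U/24$. In polynomial time one can build a tree with leaf set $U$ and at most $k$ children per node, in which every agent $i$ of tier $d$ satisfies $|P(i)|\le3d$ and*
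$$p_i\prod_{u\in P(i)}\frac{p(S_u)}2\ge2\,(z_i/C_0)^{d+1}k^{d(d-1)/2}.$$

*Proof* To *cut* a set of $m$ agents at an integer size $b$, divide it into $\lceil m/b\rceil$ groups whose sizes differ by at most one. Each group has at most $b$ and at least $\min\{m,b\}/2$ members. We build the tree in three steps.

1. Cut each class of equal grid value in tier $d$ at size $k^{d-1}$, and call the groups *parts*. Turn each group into a subtree recursively. A group of one agent is a leaf. A group of $m\ge2$ agents is a manager, whose children are obtained by cutting the group at size $k^j$, where $k^j<m\le k^{j+1}$.
2. Place all parts of a nonempty tier $d$ under one new manager. The number of these parts is at most $\sum_z(y_z+1)\le km_d+\lceil\log_2k\rceil\le k/3+2k/3$.
3. Join these managers to the root by a binary tree in which the manager of tier $d$ has depth $\ell_d$. This is possible because the positive integers have a binary prefix code with lengths $\ell_d$ (Elias 1975).

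Fix an agent $i$ with value $z$ in tier $d$. Put $\zeta=z/96$ and $\bar y=\min\{1,y_z\}$. By (6),
$$p_i\ge4\zeta,\qquad p_i\ge\zeta d^{-3}\bar y^{-3/4},\qquad p_i\ge\zeta d^{-3}m_d^{-3/4}.$$
Raising the last two bounds to the powers $4/3$ and $2/3$ gives
$$p_i^2\ge\zeta^2d^{-6}\,\bar y^{-1}m_d^{-1/2}.\tag{8}$$

We now bound the factors $p(S_u)/2$ along $P(i)$.

- Each of the first $\ell_d$ nodes contains the whole tier, whose $p$-weight is at least $m_d^{1/(4d)}/(96d^3)$. Since $\ell_d\le2d$ and $m_d\le1$, these nodes contribute at least $m_d^{1/2}(192d^3)^{-\ell_d}$ together.
- The part containing $i$ has at least $\bar yk^{d-1}/2$ members, each of $p$-weight $p_i$. It contributes at least $p_i\bar yk^{d-1}/4$.
- The nodes below the part come from cuts at sizes $k^j$ with distinct $j\in\{0,\dots,d-2\}$. Such a node contributes at least $p_ik^j/4\ge\zeta k^j$. As $\zeta k^j\le1$ throughout this range, these nodes contribute at least $\prod_{j=0}^{d-2}\zeta k^j$ together.

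Hence $|P(i)|\le\ell_d+d\le3d$. Multiplying the contributions and using (8), we obtain
$$p_i\prod_{u\in P(i)}\frac{p(S_u)}2\ge\frac{\zeta^{d+1}k^{d(d-1)/2}}{4d^6(192d^3)^{\ell_d}}.$$
The definition of $C_0$ completes the proof. □

**Algorithm 1** Target-Based Hierarchy

*Input:* an XOS function $f$, costs $c$, the bound $k$, and a target $\nu\ge2g_1>0$.

1. Search for $T\subseteq A_0$ with $\nu\le f(T)\le2\nu$ and $f(T)\ge\lambda\nu\,w_\nu(T)$, as described in the proof below. Stop if the search fails.
2. For $i\in T$, let $z_i$ be the smallest grid value that is at least $C_0w_\nu(i)$. Set $U\leftarrow T$.
3. While some $R\subseteq U$ satisfies $f(U)-f(U\setminus R)<\frac\nu{12}q_U(R)$, set $U\leftarrow U\setminus R$.
4. Return the tree of Lemma 5 with the rates of Lemma 3, for $p=q_U/24$.

**Theorem 1** *Algorithm 1 runs in polynomial time with value and demand queries, and with value queries alone if $f$ is submodular. It succeeds whenever $\nu$ is certified. Whenever it succeeds, it returns an incentivized $k$-hierarchy of depth at most $3h$ and utility at least $\nu/4$.*

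*Proof* For Step 1, ask a demand query with prices $\lambda\nu w_\nu(i)$ on $A_0$ and price $f(A)+1$ elsewhere. Let $D$ be the answer. The search fails if $f(D)<\nu$, which cannot happen under (4). By subadditivity and the optimality of $D$, every $T\subseteq D$ satisfies
$$f(T)\ge f(D)-f(D\setminus T)\ge\lambda\nu w_\nu(T).$$
Starting from $T=\emptyset$, add members of $D$ until $f(T)\ge\nu$. Then $f(T)\le2\nu$, since singletons in $A_0$ have value at most $\nu$.

If $f$ is submodular, instead add agents $i\in A_0\setminus T$ with $\Delta_f(i|T)\ge\lambda\nu w_\nu(i)$ until $f(T)\ge\nu$. If this process gets stuck, then every $G\subseteq A_0$ satisfies
$$f(G)\le f(T)+\lambda\nu w_\nu(G)<\nu+\lambda\nu w_\nu(G),$$
so $\nu$ is not certified.

After Step 1 we have $C_0w_\nu(T)\le2C_0/\lambda=1/6$. Thus Step 2 is well defined and $z(T)\le1/3$. Moreover, $z_i>1/n\ge k^{1-h}$, so every tier is at most $h-1$.

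In Step 3, ask a demand query with prices $\frac\nu{12}q_U(i)$ on $U$ and $f(A)+1$ elsewhere. A violating set exists exactly when the answer $U'$ has a strictly larger surplus than $U$. In that case $R=U\setminus U'$ is one. For submodular $f$ it suffices to test singletons, because $f(U)-f(U\setminus R)\ge\sum_{i\in R}\Delta_f(i|U\setminus\{i\})$. There are at most $n$ iterations.

By (7), each iteration increases $f(U)-\frac\nu{12}\Psi(U)$. By (5), this quantity starts above $\nu/2$. Hence the final set satisfies $\nu/2\le f(U)\le2\nu$, and the stopping rule gives (2) for $p=q_U/24$. For an agent $i$ of tier $d$, Lemma 5 gives
$$f(U)\,p_i\prod_{u\in P(i)}\frac{p(S_u)}2\ge\nu\,(z_i/C_0)^{d+1}k^{d(d-1)/2}\ge c(i),\tag{9}$$
where the last inequality uses $z_i/C_0\ge W_d(c(i)/\nu)$. Lemma 3 now applies. □

## 5 Guessing the target for approximation

It remains to show that a large certified target exists. We first compare with an arbitrary hierarchy. Lemma 4(c) handles each single value of $d$ with a constant loss. The factor $\rho$ is the cost of handling all values of $d$ at once.

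**Lemma 6** *There is an absolute constant $L_0$ such that the following holds for $L=L_0\rho$. If $S$ is the team of an incentivized $k$-hierarchy and $g(S)\ge4Lg_1>0$, then every $\nu\in[f(S)/(2L),\,f(S)/L]$ is certified.*

*Proof* We have $\nu\ge2g_1$, since $f(S)\ge g(S)$. Fix masses $s$ of $S$, and apply Lemma 4 with $\varepsilon=1/2$. Put $Q=2L^{3/2}$ and
$$K'=\{i\in K\cap A_0:\ c(i)/\nu\le Qx_i\}.$$
Lemma 1, together with Lemma 2 for $\beta=\sqrt L$, gives $s(K\setminus K')\le2/\sqrt L$. Define
$$W(i)=\max_{d\le h-1}W_d(c(i)/\nu),\qquad\delta=\min\Big\{1,\frac{\ln L}{4\ln h}\Big\},\qquad\psi(\tau)=\min\{\tau,h\}^\delta.$$
Then $1\le\psi(\tau)\le L^{1/4}$ for $\tau\ge1$. For $i\in K'$, Lemma 4(a) gives
$$W(i)\le9Y_i\max_{2\le b\le h}\frac{Q^{1/b}e^{-\tau_i/(2b)}}b.$$

Let $\bar\tau=4\ln Q$. The expression under the maximum is always at most $\sqrt Q$. If $\tau_i\ge\bar\tau$, it is at most
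$$\frac{e^{-\tau_i/(4b)}}b\le\min\Big\{\frac4{\tau_i},\frac{16h}{\tau_i^2}\Big\},$$
because $e^{-x}\le\min\{x^{-1},x^{-2}\}$ for $x>0$. Thus $\psi(\tau_i)W(i)\le9\varphi(\tau_i)Y_i$ for the nonincreasing function
$$\varphi(\tau)=\bar\tau\sqrt Q\cdot\mathbf 1_{\tau<\bar\tau}+16\min\{\tau^{\delta-1},h^{1+\delta}\tau^{-2}\}.$$
Since $\sum_{\tau=1}^t\tau^{\delta-1}\le t^\delta/\delta$ and $\sum_{\tau>h}\tau^{-2}\le1/h$, we have
$$9\sum_{\tau=1}^t\varphi(\tau)\le B\,\psi(t),\qquad\text{where }B=9\big(\bar\tau^2\sqrt Q+32/\delta\big).$$
Lemma 4(b) therefore yields
$$\sum_{i\in K'}\psi(\tau_i)W(i)\le BZ,\qquad\text{where }Z=\sum_{i\in K}\psi(\tau_i)s_i\ge\frac12.\tag{10}$$

Let $G=\{i\in K':W(i)\le2Bs_i\}$. By (10), the agents of $K'\setminus G$ contribute at most $Z/2$ to $Z$. Hence $L^{1/4}\big(s(G)+2/\sqrt L\big)\ge1/4$. For large $L_0$, this gives $s(G)\ge L^{-1/4}/8$.

Next, $\ln h=\rho\ln\rho\le\rho\ln L$, so $1/\delta\le4\rho=4L/L_0$. Also $\bar\tau^2\sqrt Q=O(L^{3/4}\ln^2L)$. Thus $2\lambda B\le L/2$ when $L_0$ is a large absolute constant. Using $f(G)\ge s(G)L\nu$ and $w_\nu(G)\le1+2Bs(G)$, we conclude that
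$$f(G)-\lambda\nu w_\nu(G)\ge\nu\Big(\frac{L\,s(G)}2-\lambda\Big)\ge\nu\Big(\frac{L^{3/4}}{16}-\lambda\Big)\ge\nu.$$
□

We next compare with a team that the principal contracts with directly.

**Lemma 7** *If $g(S)\ge2g_1>0$, then every $\nu$ with $2g_1\le\nu\le(16\lambda)^{-2}f(S)N/n$ is certified.*

*Proof* Write $\nu=\varepsilon f(S)N/n$, so that $\varepsilon\le(16\lambda)^{-2}$. Put $t_i=n\sqrt{c(i)/f(S)}$ and $G=S\cap A_0$. Lemma 1 gives $\sum_{i\in S}t_i\le n$ and $f(G)\ge f(S)/2$.

For every $d$ we have $N^d\le nk^{d(d-1)/2}$. Therefore
$$W_d(c(i)/\nu)=\Big(\frac{t_i^2}{\varepsilon}\cdot\frac1{N\,n\,k^{d(d-1)/2}}\Big)^{1/(d+1)}\le\frac{1+t_i}{N\sqrt\varepsilon}.$$
Since $N\le n$, the right side also bounds $w_\nu(i)$. Thus $\lambda\nu w_\nu(G)\le2\lambda\sqrt\varepsilon f(S)\le f(S)/8$. As $\nu\le f(S)/8$, inequality (4) holds. □

**Algorithm 2** Approximating the Optimal Hierarchy

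*Input:* an XOS function $f$, costs $c$, and the bound $k$.

1. Compute $g_1$. If $g_1=0$, return the empty team.
2. Run Algorithm 1 for each guess $\nu=2^jg_1$, where $j=1,\dots,\lceil\log_2(4n)\rceil$.
3. Return the best among the resulting hierarchies and the best single-agent contract.

**Theorem 2** *Let $f$ be XOS and $n\ge k\ge2$. Using value and demand queries, Algorithm 2 returns in polynomial time an incentivized $k$-hierarchy of utility*
$$\Omega\Big(\max\Big\{\frac{\mathrm{OPT}_k}\rho,\ \frac Nn\,g^*\Big\}\Big).$$
*If $f$ is submodular, value queries suffice.*

*Proof* By Lemma 1 we may assume $g_1>0$. Consider any incentivized hierarchy, with team $S$ and utility $V$.

**Case 1.** If $V<4Lg_1$, the single-agent contract earns more than $V/(4L)$.

**Case 2.** Otherwise $g(S)\ge V\ge4Lg_1$. By Lemma 1, the interval $[f(S)/(2L),f(S)/L]$ lies in $[2g_1,4ng_1]$, so it contains a guess. That guess is certified by Lemma 6. Theorem 1 then gives utility at least $V/(8L)$.

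For the second bound, let $S^*$ maximize $g$, and put $\bar\nu=(16\lambda)^{-2}f(S^*)N/n$. If $g^*<2g_1$ or $\bar\nu<2g_1$, the single-agent contract suffices. Otherwise $\bar\nu\le4ng_1$ by Lemma 1, so some guess lies in $[\bar\nu/2,\bar\nu]$. It is certified by Lemma 7, and Theorem 1 gives utility at least $\bar\nu/8$. □

## 6 The approximation ratio is optimal

The factor $\rho$ reflects a real feature of hierarchies. Agents deep in the tree raise the mass of all their ancestors. This lowers the managers' markups and makes expensive agents at smaller depths affordable. Those agents in turn support agents at still smaller depths. We hide such a chain of classes from the algorithm.

**Theorem 3** *Let $n\ge k\ge2$. Consider a randomized algorithm that makes at most $n^h$ value and demand queries, where each demand query may carry any cardinality bound. There is an XOS instance with $n$ agents and $\mathrm{OPT}_k>0$ on which its expected utility is $O(\mathrm{OPT}_k/\rho)$. An output that is not incentivized counts as utility zero.*

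This covers any polynomial query bound $n^{O(1)}$, since either $h$ exceeds the exponent or $\rho$ is bounded by a constant.

*Proof* We may assume that $h$ exceeds a large absolute constant. Put $L=\lfloor\rho/3\rfloor$ and $\mu_j=(1-1/L)^j$. Let $M$ be the least integer with $\mu_M\le1/L$. Then
$$M\le L\ln L+1\le\tfrac13\ln h+1.$$
Put $d_j=2^j\lceil h^{1/3}\rceil$ for $1\le j\le M$, so that $d_M\le4h^{2/3}$. Since $n>k^{h-2}$ and $L\le\ln h$, for large $h$ we have
$$k^{d_M}\le n^{1/10},\qquad L,M\le n^{1/20},\qquad2^{d_1}\ge12hML^2.\tag{11}$$

**The hidden hierarchy.** Build a tree of depth $d_M$ in which every internal node has $k$ children. Each internal node of depth $d_j-1$ has $\lfloor k/2\rfloor$ children that are leaves of *class $j$*. The remaining nodes of depth $d_M$ are zero-cost agents and form a set $H_0$. All other non-root nodes are managers.

Let $\kappa=\lceil k/2\rceil/k\in[1/2,2/3]$. Class $j$ has $n_j=k^{d_j}\kappa^{j-1}(1-\kappa)$ leaves. Give each of them the mass $b_j=\mu_{j-1}/(Ln_j)$, and divide the remaining mass $\mu_M$ equally among $H_0$. By the choice of $M$ and by (11),
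$$Ln_j\le1/b_j\le L^2n_j,\qquad n_j\ge4hM,\qquad n_{j+1}\ge ML^2n_j.\tag{12}$$
Define
$$\omega_j=\mu_{j-1}k^{-d_j}\kappa^{1-j},\qquad c_j=(\omega_j/16)^{d_j+1}k^{d_j(d_j-1)/2}.$$
Then $2\omega_j/L\le b_j\le3\omega_j/L$ and $W_{d_j}(c_j)=\omega_j/16$.

**The instance.** Fix $H_0\subseteq A$. Divide the other agents into pools $A_1,\dots,A_M$, each of size at least $n^{9/10}$. Every agent in $A_j$ has cost $c_j$. Fill the leaves of class $j$ with a uniformly random set $H_j\subseteq A_j$ of size $n_j$.

Let $H=\bigcup_{j\ge0}H_j$. Let $a$ be the additive function that equals the masses on $H$ and is zero elsewhere. Define the XOS functions
$$f_0(S)=\max\Big\{\frac3L\mathbf 1_{S\ne\emptyset},\ \max_{1\le j\le M}2b_j|S\cap A_j|\Big\},\qquad f=\max\{f_0,a\}.$$
The costs and $f_0$ do not depend on the random choices.

**The optimum is at least $1/2$.** We have $f(H)=1$ and $f_0(H)=3/L\le1/2$. Hence $f(H\setminus R)\le1-a(R)/2$ for $R\subseteq H$. This is (2) with $p=a/2$.

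Consider an agent of class $j$, and write $d=d_j$. Let $J(t)$ be the number of indices $l$ with $d_l\le t$. For $1\le t<d$, the agent's ancestor at depth $t$ has mass
$$\mu_{J(t)}k^{-t}\kappa^{-J(t)}\ge\omega_jk^{d-t}\kappa^{\,j-1-J(t)}.$$
Moreover, $\sum_{t=1}^{d-1}(j-1-J(t))\le\sum_{l<j}d_l\le d$. So the right side of (3) is at least
$$\frac{b_j}2\cdot\frac{b_j}4\cdot4^{1-d}\cdot2^{-d}\omega_j^{d-1}k^{d(d-1)/2}\ge\frac{\omega_j^{d+1}k^{d(d-1)/2}}{L^2\,8^d}\ge c_j,$$
where we used $L^2\le2^d$. Lemma 3 gives $\mathrm{OPT}_k\ge1/2$.

**Teams with $f(S)=f_0(S)$ earn $O(1/L)$.** Consider an incentivized hierarchy with $F=f(S)=f_0(S)>3/L$. For some $j$, the function $T\mapsto2b_j|T\cap A_j|$ is a supporting clause of $f$ at $S$. It gives equal masses to the $m=F/(2b_j)$ agents of $S\cap A_j$.

Apply Lemma 2 with $\beta=4$, and Lemma 4(c) with $\varepsilon=1/2$ and $d=d_j$. At least $m/4$ of these agents lie in $K$ and satisfy $W_d(c_j/F)\le2W_d(x_i)$. Hence
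$$\frac m4\cdot\frac{\omega_j}{16}\,F^{-1/(d+1)}\le36.$$
Since $m\omega_j\ge FL/6$, we get $F^{d/(d+1)}\le13824/L$. For large $L$, this implies $F\le13824/L$.

**Queries rarely distinguish $f$ from $f_0$.** Call class $j$ *present* in a set $X$ if $b_j|X\cap H_j|>1/(LM)$. By (12), this requires more than $n_j/M\ge4h$ members of $H_j$. If at most one class is present in $X$, then $a(X)\le3/L$, and so $a(X)\le f_0(X)$.

Call $X$ *revealing* if some class $j$ is present in $X$ although $b_j|X\cap A_j|\le1$. For a fixed $X$, take a union bound over the subsets of $X\cap A_j$ of size $4h$. By (11) and (12),
$$\Pr[X\text{ is revealing}]\le\sum_{j=1}^M\Big(\frac{L^2n_j\cdot n_j}{|A_j|}\Big)^{4h}\le n^{-2h}.\tag{13}$$
If $X$ is not revealing, then either no class is present or $f_0(X)>2$. In both cases $f(X)=f_0(X)$.

Now consider a demand query with prices $\pi$ and cardinality bound $\ell\le n$. Associate with it the set
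$$X=\bigcup_{j=1}^M\{i\in A_j:\pi_i\le b_j\}.$$
We claim that if $X$ is not revealing, then every correct answer for $f_0$ is also correct for $f$. Since $f=\max\{f_0,a\}$, it suffices to show that $a(S)-\pi(S)$ is at most the optimal surplus under $f_0$ whenever $|S|\le\ell$.

Deleting agents outside $H$, and agents with $\pi_i>a_i$, does not decrease $a(S)-\pi(S)$. So we may assume $S\subseteq H_0\cup X$. If at most one class is present in $S$, then $a(S)\le f_0(S)$ and we are done.

Otherwise two classes $j<j'$ are present in $S$, and hence in $X$. As $X$ is not revealing, $|X\cap A_j|>1/b_j$. By (12),
$$\ell\ge n_{j'}/M\ge L^2n_j\ge\lceil1/b_j\rceil.$$
Any $\lceil1/b_j\rceil$ agents of $X\cap A_j$ therefore form a feasible set. Its surplus under $f_0$ is at least $1\ge a(S)-\pi(S)$. This proves the claim.

Fix an oracle for $f_0$, and let the oracle for $f$ give the same answer whenever that answer is correct. Fix the algorithm's random bits and run it on $f_0$. Its queries and its output team determine at most $n^h+1$ sets, none of which depends on $H$. By (13), with probability at least $1-1/L$ none of them is revealing. In that event the run on $f$ is identical, and its team satisfies $f(S)=f_0(S)$.

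Any team with $f(S)\ne f_0(S)$ has reward at most $1$. So the expected utility is $O(1/L)$. Averaging over the random bits and then fixing $H$ proves the theorem. □

## 7 How large can a hierarchy be?

We now show that the fraction $N/n$ in Theorem 2 cannot be improved. We prove this in a more general game, in which managers also choose the rates.

In a *menu game*, the tree has at most $k$ children per node, and each non-root node has a finite menu of rates in $[0,1]$. The principal engages her children at fixed rates of total at most one. A manager engaged at rate $\alpha_v$ selects some of his children and a rate from the menu of each, with total at most $\alpha_v$. Each player observes only his own rate. Menus with one rate each give the model of Section 2, while fine menus describe unrestricted subcontracting.

**Theorem 4** *Let $f(S)=|S|/n$ and $c(i)=1/(2n^2)$ for all $i$, so that $g^*=1/2$. In every pure or mixed Nash equilibrium of every menu game, the expected number of agents who exert effort is $O(N)$. Consequently, over XOS instances with $n$ agents and $g^*>0$,*
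$$\inf\frac{\mathrm{OPT}_k}{g^*}=\Theta\Big(\frac Nn\Big).$$

On the same instance, a contract with at most $k$ agents earns at most $k/n$. This gives the first row of Table 1.

*Proof* Let $S$ be the random set of working agents, and assume $\mathbb E|S|>0$. In this proof, $S_u$ denotes the working agents below $u$, and $s_u=|S_u|/|S|$. For a quantity $\xi_i$ that depends on the play and on a working agent $i$, define the size-biased expectation
$$\widehat{\mathbb E}[\xi_i]=\frac{\mathbb E\big[\sum_{i\in S}\xi_i\big]}{\mathbb E|S|}.$$
For an engaged child $u$ of $v$ with $\alpha_v>0$, put $\theta_u=\alpha_u/\alpha_v$. In equilibrium an agent works only at a rate of at least $1/(2n)$. Thus, almost surely,
$$\prod_{u\in P(i)}\theta_u=\alpha_i\ge\frac1{2n}\qquad(i\in S).\tag{14}$$

Fix a manager $v$, a child $u$, and rates $a>0$ and $b\ge0$. Let $\mathcal E$ be the event that $v$ is engaged at rate $a$ and engages $u$ at rate $b$. The manager can deviate by omitting $u$ whenever $\mathcal E$ would occur. Nobody outside the subtree of $u$ notices. As the deviation is not profitable,
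$$b\,\mathbb E\big[\mathbf 1_{\mathcal E}|S|\big]\le\mathbb E\big[\mathbf 1_{\mathcal E}(\eta_v+b)|S_u|\big]\le a\,\mathbb E\big[\mathbf 1_{\mathcal E}|S_u|\big].$$
Dividing by $a$ and summing over all pairs $(a,b)$ gives
$$\widehat{\mathbb E}\big[\mathbf 1_{u\in P(i)}\,\theta_u/s_u\big]\le\widehat{\mathbb E}\big[\mathbf 1_{u\in P(i)}\big].$$
We also have $\widehat{\mathbb E}[\theta_{\mathrm{top}(i)}/s_{\mathrm{top}(i)}]\le1$, since the rates of the root's children sum to at most one. Using $\ln x\le x-1$ and summing over all nodes, we get $\widehat{\mathbb E}\big[\sum_{u\in P(i)}\ln(\theta_u/s_u)\big]\le0$. Together with (14), this gives
$$\widehat{\mathbb E}\Big[\ln\prod_{u\in P(i)}s_u\Big]\ge-\ln(2n).\tag{15}$$

Now fix $d\ge1$ and a play with $S\ne\emptyset$. For $y\ge4$, apply Lemma 4(c) with $\varepsilon=y^{-1/2}$. By Markov's inequality, the fraction of agents $i\in S$ with $|S|\,W_d(x_i)>y$ is at most
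$$\varepsilon+\frac9{\varepsilon y}=\frac{10}{\sqrt y}.$$
Hence the average of $\ln(|S|\,W_d(x_i))$ over $i\in S$ is at most $\int_0^\infty\min\{1,10e^{-t/2}\}\,dt<7$. On the other hand,
$$\big(|S|\,W_d(x_i)\big)^{d+1}=|S|^d\,k^{-d(d-1)/2}\prod_{u\in P(i)}s_u.$$
Taking logarithms and using (15), we obtain
$$d\,\widehat{\mathbb E}\big[\ln|S|\big]\le7(d+1)+\ln(2n)+\frac{d(d-1)}2\ln k.$$
Convexity of $x\ln x$ gives $\ln\mathbb E|S|\le\widehat{\mathbb E}[\ln|S|]$. Therefore $\mathbb E|S|\le2e^{14}n^{1/d}k^{(d-1)/2}$ for every $d$, which is the first claim.

The principal's utility is at most $\mathbb E|S|/n$. Theorem 2 supplies the matching lower bound. □

For additive rewards, the principal loses only a polylogarithmic factor by leaving the rates to the managers. A menu game is finite and has perfect recall, so it has a sequential equilibrium (Kreps and Wilson 1982).

**Theorem 5** *Let $f$ be additive. In polynomial time one can compute a tree and reference rates with the following property. Suppose that the principal engages her children at their reference rates, and that each menu contains the reference rate of its node. Then every sequential equilibrium of the menu game gives her expected utility $\Omega(\mathrm{OPT}_k/h^7)$.*

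*Proof* We may assume $g_1>0$. Let $\gamma$ be a power of two in $[3h,6h)$. Modify Steps 1 and 2 of Algorithm 1 by multiplying $\lambda$ and $C_0$ by $\gamma^3$.

If $\nu$ is certified, then $\nu'=\nu/\gamma^6$ satisfies $w_{\nu'}\le\gamma^3w_\nu$. Hence $\gamma^3\lambda\nu'w_{\nu'}\le\lambda\nu w_\nu$, and the modified algorithm succeeds at $\nu'$ provided that $\nu'\ge2g_1$. By the proof of Theorem 2 and the bound $\rho\le h$, either $g_1$ or some successful guess is $\Omega(\mathrm{OPT}_k/h^7)$.

If no guess succeeds, offer the best single agent $i$ the rate $\frac12(1+c(i)/f(\{i\}))$. He strictly prefers to work, and the utility is $g_1/2$.

Otherwise let $\nu\ge2g_1$ be the largest successful guess, with team $U$ and weights $p$. It suffices to guarantee utility $\nu/8$. Keep the tree, and define reference rates by
$$\bar\alpha_r=1,\qquad\bar\alpha_u=\bar\alpha_v\,\frac{p(S_u)}{2\gamma}\quad\text{for each child $u$ of $v$}.$$
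For an agent of tier $d$, the left side of (9) is now positive and at least $\gamma^{3(d+1)}c(i)$. Since $|P(i)|\le3d$, we get
$$\bar\alpha_if(\{i\})\ge\bar\alpha_ip_if(U)>c(i).$$
So an agent who is offered his reference rate works, whatever he believes.

Fix a sequential equilibrium. Let $e_u$ be the expected reward produced in the subtree of $u$ when $u$ is offered $\bar\alpha_u$. Consider a manager $v$ who is offered $\bar\alpha_v$. Let $X\le f(U\setminus S_v)$ be the reward he expects from outside his subtree. It does not depend on his action.

By offering all his children their reference rates, he obtains
$$\bar\alpha_v\Big(1-\frac{p(S_v)}{2\gamma}\Big)\Big(X+\sum_{u\text{ child of }v}e_u\Big).$$
His equilibrium strategy gives at most $\bar\alpha_v(X+e_v)$. Since $X+\sum_ue_u\le f(U)$, sequential rationality implies
$$e_v\ge\sum_{u\text{ child of }v}e_u-\frac{p(S_v)}{2\gamma}f(U).$$

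Sum this inequality over all managers. There are at most $3h$ levels, and the values $p(S_v)$ on each level sum to at most one. The expected reward is therefore at least $f(U)(1-3h/(2\gamma))\ge f(U)/2$. The principal keeps at least half of it, and $f(U)\ge\nu/2$. □

## 8 Conclusion

We studied a cardinality constraint that applies to every member of an organization. For XOS rewards and rates set by the principal, subcontracting raises the guaranteed fraction of the unconstrained optimum from $O(k/n)$ to $\Theta(N/n)$. The optimal hierarchy can be approximated within $\Theta(1/\rho)$ with polynomially many queries, and no better.

Two questions remain open. Our query lower bound uses XOS functions that are not submodular, so a constant approximation may exist for submodular rewards. We also do not know whether Theorem 5 extends beyond additive rewards, where a manager's incentives depend on which agents work in other branches.
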